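\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[textwidth=6.4in,top=0.88in,bottom=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Et}{\widetilde{\mathbb E}}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Be}{B_{\rm eff}}
\allowdisplaybreaks
\title{\bfseries Gradient Orthogonalization on a Minibatch:\\
An Effective Slope for Optimality Thresholds and Gain Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Su derives the isotropic curvature model from an average over a minibatch and then replaces the batch by the uniform law on the sphere. We determine when the polar update is exactly optimal without that replacement. Consider a gradient of width \(n\) with population critical slope \(K\), and put \(d=n(n+1)/2-1\). A batch of \(N\) uniform inputs, penalized with slope \(B\), acts like the population at the effective slope
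\[
 \Be=\frac Nd\bigl(1-e^{-Bd/N}\bigr).
\]
Whenever the normalized spectrum has diverging Frobenius distance from the flat one, the polar step is optimal with probability tending to one if \(\Be\ge(1+\varepsilon)K\), and with probability tending to zero if \(\Be\le(1-\varepsilon)K\). The condition number is unrestricted and \(N\) may be exponentially large. A variational formula gives the sharp boundary for all other full-rank spectra. Under a variance condition, the gradient may come from the same batch. The effective slope also governs the gain forgone. Just below the boundary, and when no single weak direction dominates, that gain is asymptotic to an explicit multiple of \(\log^2(K/\Be)\).
\end{abstract}

\section{Exact Optimality and the Gain Gap on a Finite Batch}\label{sec:intro}
Muon moves a weight matrix along an approximate polar factor of its momentum \citep{muon}. To ask whether such a step is optimal, \citet[Sec.~2.1]{su} expands the loss of each training example and charges a convex cost for the length of its output displacement. For a gradient \(G\in\mathbb R^{m\times n}\), layer inputs \(v_1,\ldots,v_N\) and an update \(Q\), the resulting gain is
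\begin{equation}\label{eq:gain}
 g(Q)=\ip GQ-\frac1N\sum_{i=1}^N H(\|Qv_i\|_2).
\end{equation}
Su takes the inputs to be independent and uniform on the unit sphere, and then replaces the sum by an expectation. We keep the sum. The update is then chosen after the batch is seen, and it can exploit the directions that the batch has missed.

Let \(G\) have full column rank and write \(G=PS\), with \(S=(G^\top G)^{1/2}\). Put
\[
 C=S/\tr S,\qquad T=nC,\qquad F=\|T-I\|_F,\qquad d=n(n+1)/2-1 .
\]
The cost \(H\) is convex and nondecreasing, and has a kink with left slope zero. We choose units in which the kink is at length one and \(\tr S=1\), and call the right slope \(B\). The least \(B\) for which \(P\) maximizes \eqref{eq:gain} is denoted by \(K_N(C)\), which may be infinite. Its population counterpart is \(K=K(C)\).

\paragraph{What is already known about the threshold?}
\citet[Thm.~2]{su} shows that \(K\) is finite, and \citet{xu} characterizes population optimality geometrically. \citet[Thm.~3.1]{zeng} proves that \(K\) is within universal factors of \((1+F)/\sqrt{\det T}\), and computes limiting gain gaps at a given exponential rate of \(B\). For a finite batch, Zeng's Corollary~K.1 concerns the median \(N\) at which \emph{some} slope suffices. It applies the halfspace-depth bounds of \citet[Thm.~16]{hull}, and its two sides differ by a factor of order at least \(n^{5/2}\). It does not estimate \(K_N\), and it requires the gradient to be independent of the batch.

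Sharp thresholds for random rank-one matrices were recently obtained in ellipsoid fitting \citep{mw,ks,cptx}. That problem has order \(n^2\) samples, all of them typical. Here the outcome is decided by an atypical fraction of the batch, of order \(1/K\), which is often exponentially small.

\paragraph{Which batch sizes and slopes make the polar step optimal?}
The two resources enter through one number,
\begin{equation}\label{eq:beff}
 \Be=\frac Nd\bigl(1-e^{-Bd/N}\bigr).
\end{equation}
Theorem~\ref{thm:main} shows that the boundary of exact optimality is \(\Be=K\) whenever \(F\to\infty\). This includes every spectrum whose normalized singular values have a nonconstant limiting distribution. In particular, no slope suffices below \(dK\) samples. Theorem~\ref{thm:all} gives the boundary for every full-rank spectrum. Corollary~\ref{cor:same} allows the batch to determine the gradient.

\paragraph{How much gain is lost when they fall short?}
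For the hinge \(H(r)=B(r-1)_+\) with \(B\ge1\), the best step on the polar ray gains one. The gap is therefore \(\Delta_N=\sup_Qg(Q)-1\). In a range just below the boundary, Theorem~\ref{thm:gap} gives
\begin{equation}\label{eq:gapintro}
 \Delta_N\sim\frac{2\log^2(K/\Be)}{n\,(\tr T^{-1}-n)} .
\end{equation}
Thus the threshold and the gap, which \citet{zeng} treats by separate methods, are tied by one formula. It also holds for the population, where \(\Be=B\).

\paragraph{Two equal blocks make each quantity explicit.}
Let half the singular values be twice the others. \citet[Prop.~D.1]{zeng} gives \(K\sim\sqrt{\pi n}\,(9/8)^{n/4}/(3e)\). The critical batch size is then
\[
 dK\sim\frac{\sqrt\pi}{6e}\,n^{5/2}(9/8)^{n/4}.
\]
A batch twice this large needs \(2\log2\simeq1.39\) times the population slope. A batch half this large forgoes a gain asymptotic to \(16(\log2)^2/n^2\) when \(B/K\to\infty\).

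Section~\ref{sec:criterion} turns optimality into a hinge minimization. Sections~\ref{sec:threshold} and~\ref{sec:gaps} state the results, and Section~\ref{sec:discussion} discusses their scope. The appendices contain the proofs.

\section{When Does a Batch Make the Polar Step Optimal?}\label{sec:criterion}
Under \(P\) every sample lands on the kink. Hence \(P\) is optimal exactly when
\begin{equation}\label{eq:selector}
 C=\frac1N\sum_if_iv_iv_i^\top\qquad\text{for some }0\le f_i\le B
\end{equation}
\citep[App.~K]{zeng}. We use \eqref{eq:selector} to define \(K_N\) for any symmetric matrix of trace one. Its sublevel sets are convex.

For a uniform unit vector \(v\), put \(W=nvv^\top\) and \(X=W-T\). The vector \(X\) lies in the \(d\)-dimensional space of traceless symmetric matrices. Write \(s_+=\max_{0\le f\le1}fs\) and exchange minimum and maximum to obtain
\begin{equation}\label{eq:hinge}
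 \frac1{K_N(C)}=\min_w\frac1N\sum_i(1+\ip w{X_i})_+,\qquad
 \frac1K=\min_w\E(1+\ip wX)_+ .
\end{equation}
These are the empirical and population zonoid depths \citep{zonoid}.

\paragraph{A norm adapted to the gradient.}
Any inner product can be used in \eqref{eq:hinge}. We choose one in which the decisive samples have bounded projections. For a symmetric \(T'\) of trace \(n\), define
\[
 E_T(T')=T^{-1/2}T'T^{-1/2}-I,\qquad y_T(T')=-\tfrac12\tr E_T(T'),
\]
and set
\begin{equation}\label{eq:norm}
 \|T'-T\|_T^2=\tfrac12\|E_T(T')^\circ\|_F^2+y_T(T')^2 ,
\end{equation}
where \(E^\circ\) is the traceless part of \(E\). The expressions \(\ip wX\), \(|w|\) and \(|X|\) refer to this Euclidean structure.

A random symmetric matrix \(\widehat C\) of trace one is a \emph{negligible perturbation} of \(C\) if \(\|n\widehat C-T\|_T\to0\) in probability. It may depend on the batch in any way. The choice \(\widehat C=C\) is always allowed.

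\section{The Critical Slope for a Given Spectrum and Batch Size}\label{sec:threshold}
All limits are taken as \(n\to\infty\). The positive definite target \(C\), the batch size \(N\) and the slope \(B\) are arbitrary deterministic sequences, and \(0<\varepsilon<1\) is fixed.

\begin{theorem}[Effective slope]\label{thm:main}
Suppose \(F\to\infty\), and let \(\widehat C\) be a negligible perturbation of \(C\). Then
\[
 \Pr\bigl(K_N(\widehat C)\le B\bigr)\longrightarrow
 \begin{cases}1&\text{if }\Be\ge(1+\varepsilon)K,\\ 0&\text{if }\Be\le(1-\varepsilon)K.\end{cases}
\]
\end{theorem}

\paragraph{Reading the slope from the batch size.}
Suppose \(N/(dK)\to\alpha\). For \(\alpha<1\), no finite slope suffices. For \(1<\alpha<\infty\), solving \(\Be=K\) gives
\[
 \frac{K_N(C)}{K}\longrightarrow\alpha\log\frac{\alpha}{\alpha-1}\qquad\text{in probability}.
\]
This curve is the same for all spectra with \(F\to\infty\).

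When \(F\) stays bounded, the boundary is described by two variational quantities. Let \(Z\) be a standard normal variable independent of \(X\), and put
\begin{align*}
 h&=K\inf_\theta\E(Z+\ip\theta X)_+^2,\\
 z(\delta)&=\inf\bigl\{K\,\E(1+\ip\theta X+rZ-U)_+:\ r\ge0,\ K\,\E U^2\le\delta r^2\bigr\}.
\end{align*}
The second infimum is over \(\theta\), \(r\) and functions \(U\) of \((X,Z)\).

\begin{theorem}[Every spectrum]\label{thm:all}
We have \(1/2\le h\le A\) for a universal constant \(A\). Put \(\delta=dK/N\), and let \(\widehat C\) be a negligible perturbation of \(C\).
\begin{enumerate}
\item[(i)] If \(\delta\ge(1+\varepsilon)h\), then \(\Pr(K_N(\widehat C)=\infty)\to1\).
\item[(ii)] If \(\delta\le(1-\varepsilon)h\), then \(z(\delta)\) stays bounded away from zero and \(K/K_N(\widehat C)-z(\delta)\to0\) in probability. If also \(\delta\to0\), then \(z(\delta)\to1\).
\item[(iii)] If \(F\to\infty\), then \(h\to1\). If also \(\delta\le1-\varepsilon\), then \(z(\delta)-\delta/\log\frac1{1-\delta}\to0\).
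\end{enumerate}
\end{theorem}

The median batch size of \citet[Cor.~K.1]{zeng} is therefore \((1+o(1))dK/h\), uniformly over spectra. It has order \(n^2(1+F)/\sqrt{\det T}\).

\begin{corollary}[A gradient computed on the same batch]\label{cor:same}
Let \((v_i,e_i)\) be independent and identically distributed, with \(v_i\) uniform and \(e_i\in\mathbb R^m\) arbitrarily dependent on \(v_i\). Put \(\widehat G=N^{-1}\sum_ie_iv_i^\top\), and suppose \(G=\E\widehat G\) has full column rank. If
\[
 (1+F)^2\,\E\|e_1\|_2^2=o\bigl(N\sigma_{\min}(G)^2\bigr),
\]
then the target \(\widehat C\) of \(\widehat G\) is a negligible perturbation of \(C\). Both theorems then apply to the polar factor of \(\widehat G\).
\end{corollary}

For example, a noiseless least-squares layer has \(e_i=nGv_i\), so \(\E\|e_1\|_2^2\le n^2\|G\|_{\rm op}^2\). Lemma~\ref{lem:compare}, applied with base point \(I\), gives \(-\log\det T\ge(F-1)/2\) and hence \(K\gtrsim e^{F/4}\). The variance condition thus holds whenever the condition number is bounded, \(F\to\infty\) and \(N\gtrsim dK\).

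\subsection*{Proof outline for Theorem~\ref{thm:main}}
\paragraph{A slab contains the decisive samples.}
Every \(w\) that nearly minimizes the population hinge incurs almost all its loss on a slab \(|y_T(W)|\le M\). Near the threshold this slab holds order \(d\) samples, however large \(N\) is.

\paragraph{On the slab, the score is a fixed projection plus Gaussian noise.}
We add a ridge penalty and use the leave-one-out method of \citet{karoui} with a martingale central limit theorem. The resulting formula has the form known for Gaussian designs \citep{tah}, and \(h\) has the form of the separability threshold of \citet{cs}. \citet{yltl} derive the non-Gaussian version under additional assumptions, including dimension-free Lipschitz concentration; see also \citet{zltl}. Projectors lack that concentration, so we prove the version needed here.

\paragraph{Approximate solutions become exact.}
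Below the threshold we tilt an approximate separator so that its margin grows with \(|y_T(W)|\). A weighted restricted isometry estimate, modeled on \citet{alpt}, then excludes every solution of \eqref{eq:selector}. Above the threshold a coercivity estimate removes the ridge.

\paragraph{Every competitive halfspace has an exponential profile.}
When \(F\to\infty\), the score of each relevant \(w\) has a locally exponential law. The problem defining \(z(\delta)\) can then be solved in closed form. Its dual weights follow an exponential law of mean \(N/d\), capped at \(B\), on a fraction \(1/K\) of the inputs. The mean of that capped law is \(\Be\), and the trace of \eqref{eq:selector} reads \(\Be/K=1\).

\section{Gain Gaps Below the Threshold}\label{sec:gaps}
In this section \(G\) is deterministic and \(H(r)=B(r-1)_+\). Write \(t_j\) for the eigenvalues of \(T\) and \(t_{\min}\) for the least of them. Put
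\[
 \chi=\tr T^{-1}-n=\sum_j\frac{(t_j-1)^2}{t_j},\qquad L=\Bigl(\log\frac K{\Be}\Bigr)_+ .
\]

\begin{theorem}[Critical gain gap]\label{thm:gap}
If \((1+L)^2=o(t_{\min}\chi)\), then
\[
 \frac{n\chi\,\Delta_N-2L^2}{1+L^2}\longrightarrow0\qquad\text{in probability}.
\]
The same holds for the population objective, with \(\Be=B\).
\end{theorem}

The hypothesis prevents one weak direction from dominating \(\chi\). At a bounded condition number it says \(1+L=o(F)\). For the two equal blocks, \(\chi=n/8\). \citet[Sec.~4.3]{zeng} notes that their population gap at \(B=(9/8)^{n/4}\) is positive and tends to zero. Theorem~\ref{thm:gap} shows that it is asymptotic to \(4(\log n)^2/n^2\).

Far below the threshold, Zeng's population limit persists with \(\Be\) in place of \(B\).

\begin{proposition}[Exponential deficits]\label{prop:far}
Let the spectrum have a fixed number of blocks of equal singular values, with limiting dimension fractions \(\theta_j>0\) and nuclear shares \(s_j>0\). For a probability vector \(u\), put \(I(u)=\frac12\sum_j\theta_j\log(\theta_j/u_j)\). If \(n^{-1}\log\Be\to b\in(0,\infty)\), then in probability
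\[
 \Delta_N\longrightarrow\min_{I(u)\le b}\Bigl(\sum_js_j^2/u_j\Bigr)^{1/2}-1 .
\]
\end{proposition}

\section{Discussion}\label{sec:discussion}
\paragraph{When can the batch be replaced by its expectation?}
The population threshold is accurate when \(N\gg dK\). A steeper kink compensates for missing samples only up to the ceiling \(\Be<N/d\). Since \(K\gtrsim e^{F/4}\), a batch of polynomial size can make the polar step optimal only if \(F=O(\log n)\). Within this model, a sharp rise in curvature therefore does not make orthogonalization optimal for a macroscopically nonuniform spectrum at such batch sizes.

\paragraph{Which assumptions determine the conclusions?}
We use uniform unit inputs, a radial cost with zero left slope, full column rank and a single step. The theorems give no rate of convergence and no width for the transition. The gap formula does not cover a dominant weak direction, or deficits between the ranges of Theorem~\ref{thm:gap} and Proposition~\ref{prop:far}. The dependence on output orientation measured by \citet[Sec.~5]{zeng} lies outside the model.

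\appendix
\section*{Guide to the Appendices}
\begin{description}
\item[Tools (A--B).] Appendix~\ref{app:half} describes the halfspaces of nearly minimal probability. Appendix~\ref{app:ridge} evaluates a ridge-penalized empirical minimum.
\item[Thresholds (C--D).] Appendix~\ref{app:all} proves parts (i) and (ii) of Theorem~\ref{thm:all}. Appendix~\ref{app:closed} proves part (iii), Theorem~\ref{thm:main} and Corollary~\ref{cor:same}.
\item[Gains (E).] Appendix~\ref{app:gap} proves the results of Section~\ref{sec:gaps}.
\end{description}
The positive constants \(c\) and \(A\) may change between occurrences. They never depend on \(n\) or on the spectrum. We write \(s_-=(-s)_+\). ``With high probability'' means with probability tending to one.

\section{Halfspaces of Nearly Minimal Probability}\label{app:half}
Let \(\mathcal T\) be the set of positive semidefinite matrices of trace \(n\). Halfspaces are closed subsets of its affine hull. For positive definite \(T\in\mathcal T\), put \(p(T)=\sqrt{\det T}/(1+F(T))\). Let \(q(T)\) be the infimum of \(\Pr(W\in\mathcal H)\) over halfspaces \(\mathcal H\) containing \(T\). We use three estimates of \citet{zeng}, each with universal constants:
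\begin{equation}\label{eq:import}
 q(T)\ge c\,p(T),\qquad \Pr(y_T(W)\ge0)\le A\,p(T),\qquad K(T/n)\asymp1/p(T).
\end{equation}
The first is the last display in the proof of his Theorem~C.1. The second follows from the bound \(\E(1+x^\top(I-T^{-1})x)_+\le A\,p(T)\), for standard Gaussian \(x\), in the proof of Proposition~C.3 there. The third is Theorem~3.1 there.

For positive definite \(T'\in\mathcal T\) and \(E=E_T(T')\), put \(J_T(T')=\tr E-\log\det(I+E)\ge0\). The next lemma extends a matrix comparison in the proof of \citet[Thm.~C.1]{zeng}, which treats \(y=0\).

\begin{lemma}\label{lem:compare}
Write \(E,y,J\) for \(E_T(T'),y_T(T'),J_T(T')\), and \(F'=F(T')\). Then \(\|E\|_F\le1+2J\), \(1+F'\le(1+F)(1+\|E\|_F)\), and
\[
 \frac{e^{-y-J/2}}{1+\|E\|_F}\le\frac{p(T')}{p(T)}=e^{-y-J/2}\,\frac{1+F}{1+F'}\le A\,e^{-y+|y|/4-J/4}.
\]
\end{lemma}
\begin{proof}
Apply \(b-\log(1+b)\ge b^2/(2+2|b|)\) to the eigenvalues of \(E\). This gives \(2J\ge\|E\|_F^2/(1+\|E\|_F)\ge\|E\|_F-1\). The bound on \(F'\) follows from \(T'-T=T^{1/2}ET^{1/2}\) and \(\|T\|_{\rm op}\le1+F\). The middle identity is \(\log\det(I+E)=-2y-J\).

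For the last inequality, diagonalize \(T\). Let \(a_j,b_j,c_j\) be the diagonal entries of \(T-I\), \(E\) and \(T'-I\). Then \(1+c_j=(1+a_j)(1+b_j)\), and summing gives \(\sum_ja_jb_j=2y\). If \(b_j\ge-1/2\) or \(a_j<0\), then \(|a_j|\le2|b_j|+2|c_j|\). Over the remaining indices,
\[
 \sum a_j\le2\sum_j(a_jb_j)_-=2\sum_j(a_jb_j)_+-4y\le2F'\|E\|_F+4y_- ,
\]
because \(a_jb_j>0\) implies \(|a_j|\le|c_j|\). Hence \((1+F)/(1+F')\le4(1+\|E\|_F+y_-)\le Ae^{J/4+|y|/4}\).
\end{proof}

We also need to change the base point. Put \(E_k=E_T(T_k)\), with \(T_1\succ0\), and \(\kappa=\|(I+E_1)^{-1}\|_{\rm op}\). The matrix \(E_{T_1}(T_2)\) is orthogonally conjugate to \((I+E_1)^{-1/2}(E_2-E_1)(I+E_1)^{-1/2}\). Therefore
\begin{equation}\label{eq:base}
\begin{aligned}
 \|E_{T_1}(T_2)\|_F&\le\kappa\|E_2-E_1\|_F,\\
 |y_{T_1}(T_2)-y_T(T_2)+y_T(T_1)|&\le\kappa\|E_1\|_F\|E_2-E_1\|_F .
\end{aligned}
\end{equation}

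A halfspace with no positive definite point meets \(\mathcal T\) only in its bounding hyperplane, so it has probability zero. For any other halfspace \(\mathcal H=\{s\ge0\}\), with \(s\) affine, call the maximizer of the determinant on \(\mathcal H\cap\mathcal T\) its \emph{center}.

\begin{lemma}\label{lem:center}
Let \(\Sigma\) be the center of \(\mathcal H=\{s\ge0\}\).
\begin{enumerate}
\item[(a)] We have \(y_\Sigma=ts\) for some \(t\ge0\), and \(\Pr(W\in\mathcal H)\asymp p(\Sigma)\).
\item[(b)] If \(T\in\mathcal H\) and \(\Pr(W\in\mathcal H)\le R\,p(T)\), then \(c\,p(T)\le p(\Sigma)\le A_R\,p(T)\). Moreover, \(y_\Sigma(T)\), \(\|E_\Sigma(T)\|_F\), \(\|(I+E_\Sigma(T))^{-1}\|_{\rm op}\) and \((1+F(T))/(1+F(\Sigma))\) lie in \([0,A_R]\).
\item[(c)] If \(u\) is affine and \(|u|\le1+\|E_T\|_F+|y_T|\) on \(\mathcal T\), then
\[
 \E\exp\bigl(|u(W)|/64-2y_T(W)_-\bigr)\le A\,p(T).
\]
\end{enumerate}
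\end{lemma}
\begin{proof}
(a) The derivative of \(\log\det\) at \(\Sigma\) toward \(T'\) is \(-2y_\Sigma(T')\). Thus \(y_\Sigma\) is nonnegative on \(\mathcal H\) and vanishes at \(\Sigma\), which gives \(y_\Sigma=ts\). Now apply \eqref{eq:import} at \(\Sigma\).

(b) Part (a) gives \(p(\Sigma)\le AR\,p(T)\) and \(y_\Sigma(T)\ge0\). Lemma~\ref{lem:compare} gives
\[
 p(T)\le A\,p(\Sigma)\exp\bigl(-3y_\Sigma(T)/4-J_\Sigma(T)/4\bigr).
\]
So \(y_\Sigma(T)\) and \(J_\Sigma(T)\) are bounded, and the other claims follow.

(c) The function \(\gamma(x)=-x+|x|/2\) is decreasing and \(3/2\)-Lipschitz. At a positive definite point of \(\{y_T\pm u/16\ge x\}\),
\[
 \gamma(x)\ge\gamma(y)-\tfrac3{32}(2+2J+|y|)\ge-y+|y|/4-J/4-1 .
\]
By (a) and Lemma~\ref{lem:compare}, this halfspace has probability at most \(A\,p(T)e^{\gamma(x)}\). For integers \(j,k\ge0\), the event \(\{|u|\ge16k,\ y_T\ge-j\}\) thus has probability at most \(A\,p(T)e^{-k/2+3j/2}\). Sum these bounds with weights \(e^{k/4-2j}\).
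\end{proof}

Now fix the target \(T\). Write \(\Et=K\E\), \(\nu=K\Pr\) and \(\Phi(w)=\Et(1+\ip wX)_+\), so that \(\min\Phi=1\). Write \(y=y_T(W)=\ip{\theta_0}X\), where \(|\theta_0|\le1\). Lemma~\ref{lem:center}(c) with \(u=y_T\) gives \(\Phi(\theta_0)\le A\).

\begin{lemma}\label{lem:sublevel}
If \(\Phi(w)\le R\), then \(|w|\le A_R\) and
\[
 \sup_{|u|\le1}\Et\exp\bigl(|\ip uX|/A_R-A_R\ip wX_-\bigr)\le A_R .
\]
\end{lemma}
\begin{proof}
Put \(s(T')=\ip w{T'-T}\). The halfspace \(\{s\ge|w|/10\}\) contains a point with \(\|T'-T\|_T\le1/10\). This point is positive definite, and \(p(T')\ge c\,p(T)\) by Lemma~\ref{lem:compare}. Equation~\eqref{eq:import} gives \(\Phi(w)\ge c|w|\).

The halfspace \(\{s+1/2\ge0\}\) contains \(T\) and has probability at most \(2R/K\). Its center satisfies \(y_\Sigma=t(s+1/2)\), with \(t=2y_\Sigma(T)\le A_R\) by Lemma~\ref{lem:center}(b). The same lemma and \eqref{eq:base} give
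\[
 \|T'-T\|_T\le A_R\bigl(1+\|E_\Sigma(T')\|_F+|y_\Sigma(T')|\bigr)\qquad(T'\in\mathcal T).
\]
Apply Lemma~\ref{lem:center}(c) at \(\Sigma\) to \(\ip u{\cdot-T}/A_R\), and use \((y_\Sigma)_-\le ts_-\).
\end{proof}

\begin{lemma}\label{lem:quadratic}
We have \(\bigl||X|-\sqrt d\bigr|\le A(1+|y|)\). For fixed \(M\), uniformly over operators \(D\) of norm at most one,
\[
 \Et\bigl[|\ip X{DX}-\tr D|;\ |y|\le M\bigr]=o(d).
\]
\end{lemma}
\begin{proof}
Put \(\omega=T^{-1/2}v/\|T^{-1/2}v\|_2\) and \(\xi=(n\omega\omega^\top-I)/\sqrt2\). Since \(v^\top T^{-1}v=1-2y/n\), definition \eqref{eq:norm} identifies \(X\) isometrically with the pair \(((1-2y/n)\xi,\,y)\). As \(\|\xi\|_F^2=(n^2-n)/2\), the first claim follows.

Extend \(D\) by zero to the space of all such pairs, and let \(D'\) be its compression to the traceless matrices. Then \(\tr D'=\tr D+O(1)\). On \(|y|\le M\) we have \(\ip X{DX}=\ip\xi{D'\xi}_F+O_M(n)\).

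For uniform \(\omega\), the form \(\ip\xi{D'\xi}_F\) has mean \(n\tr D'/(n+2)\) and is \(O(n^2)\)-Lipschitz. By concentration on the sphere, a deviation of \(\eta d\) has probability at most \(2e^{-c\eta^2n}\). The actual density of \(\omega\) is \(\sqrt{\det T}(\omega^\top T\omega)^{-n/2}=\sqrt{\det T}(1-2y/n)^{n/2}\). On the slab, \(\nu\) is therefore at most \(Ane^M\) times the uniform law. The integrand is \(O_M(d)\) there, which completes the proof.
\end{proof}

\begin{lemma}[Exponential profile]\label{lem:profile}
If \(F(\Sigma)\to\infty\), then for every fixed real \(u\),
\[
 \Pr(y_\Sigma(W)\ge u)/\Pr(y_\Sigma(W)\ge0)\longrightarrow e^{-u}.
\]
\end{lemma}
\begin{proof}
In this proof \(y,p,F\) refer to \(\Sigma\), which we take diagonal. By Lemma~\ref{lem:center}(c), the law of \(y\) divided by \(p\) is locally bounded and has a uniformly exponential right tail. It gives mass at least \(c\) to \([0,\infty)\). It suffices to show that its vague limit points are multiples of \(e^{-u}du\).

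Write \(v=x/\|x\|_2\) with \(x\) standard Gaussian. Put \(\rho=\|x\|_2^2/n\), \(g=\Sigma^{-1/2}x\) and
\[
 Y=\rho y=\sum_ja_jg_j^2,\qquad a_j=(\Sigma_{jj}-1)/2 .
\]
The law of \(g\) has density \((1+F)p\,e^{-Y}\) relative to the standard Gaussian law \(\Pr_0\). The event \(|\rho-1|>n^{-1/4}\) has probability \(o(p)\) jointly with bounded \(y\), by independence. The same holds jointly with bounded \(Y\), because \(n\rho=\|g\|_2^2+2Y\) and \(F\le n\). We may therefore replace \(y\) by \(Y\). In particular, \(Y\) falls in a fixed bounded interval with \(\Pr_0\)-probability \(O(1/F)\). It remains to show that \(F\,\E_0\varphi'(Y)\to0\) for each smooth compactly supported \(\varphi\).

Put \(\pi_j=4a_j^2/F^2\) and \(D=\sum_j\pi_jg_j^2\). Then \(\sum_j\pi_j=1\) and
\[
 \|\nabla Y\|_2^2=F^2D,\qquad \Delta Y-g\cdot\nabla Y=-2Y,\qquad |\nabla Y\cdot\nabla D|\le2FD .
\]
Fix \(\eta>0\). Let \(0\le\zeta\le1\) be smooth, equal to zero below \(\eta\) and to one above \(2\eta\). Gaussian integration by parts along the field \(\zeta(D)\nabla Y/(F^2D)\) gives
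\[
 |\E_0\varphi'(Y)\zeta(D)|\le\frac{A_{\eta,\varphi}}F\,\E_0|\varphi(Y)|=O(F^{-2}).
\]

For the remainder, write \(D=\rho\bar D(W)\) with the affine function \(\bar D=\sum_j\pi_j(1+(E_\Sigma)_{jj})\). Suppose \(D\le2\eta\), \(Y\in\operatorname{supp}\varphi\) and \(\rho\ge1/2\). Then \(W\) lies in a halfspace \(\{y-\bar D/\eta\ge-A_\varphi\}\). At its center \(T'\), the number \(b=\bar D(T')\) is at least the least eigenvalue of \(I+E_\Sigma(T')\), so \(J_\Sigma(T')\ge-1-\log b\). Lemma~\ref{lem:compare} gives
\[
 p(T')\le A_\varphi\,p\,b^{1/4}e^{-3b/(4\eta)}\le A_\varphi\,p\,\eta^{1/4}.
\]
By Lemma~\ref{lem:center}(a), \(\limsup F\,\E_0[|\varphi'(Y)|;D\le2\eta]\le A_\varphi\eta^{1/4}\). Let \(\eta\downarrow0\).
\end{proof}

\section{The Value of a Ridge-Penalized Empirical Minimum}\label{app:ridge}
The notation of this appendix is local to it. Let \((X,\epsilon)\) be a random pair, with \(X\in\mathbb R^d\) and \(\epsilon\) in a fixed finite set. Let \(Z\) be an independent standard normal variable. Fix losses \(\ell(\cdot,\epsilon)\) that are uniform limits of convex functions with bounded derivatives of orders two, three and four. Gaussian smoothing shows that hinges and squared hinges qualify.

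\begin{proposition}\label{prop:ridge}
Let \(d\to\infty\), with \(\delta=d/N\) and \(\lambda\) in a compact subset of \((0,\infty)\). Suppose that \(\sup_{|u|=1}\E|\ip uX|^k\) is bounded for each \(k\), and that \(\sup_{\|D\|_{\rm op}\le1}\E|\ip X{DX}-\tr D|=o(d)\). For \(N\) independent copies of \((X,\epsilon)\),
\begin{multline*}
 \min_w\Bigl\{\frac1N\sum_i\ell(\ip w{X_i},\epsilon_i)+\frac\lambda2|w|^2\Bigr\}\\
 =\inf_{\theta,\ r\ge0,\ \E U^2\le\delta r^2}\Bigl\{\E\ell(\ip\theta X+rZ-U,\epsilon)+\frac\lambda2(|\theta|^2+r^2)\Bigr\}+o_{\Pr}(1).
\end{multline*}
\end{proposition}
\begin{proof}
We may assume the derivative bounds, since both sides are stable under uniform approximation. Write \(\ell_i=\ell(\cdot,\epsilon_i)\). Here \(O(\cdot)\) and \(o(\cdot)\) are bounds in every \(L^k\). A maximum over \(N\) indices then costs at most a factor \(N^{0.01}\). Minkowski's inequality gives \(|X|=O(\sqrt N)\). The matrix Rosenthal inequality \citep[Thm.~A.1]{cgt} bounds \(\|\sum_iX_iX_i^\top\|_{\rm op}\) in \(L^k\) by a multiple of \(N+\log d\,\|\max_i|X_i|^2\|_{L^k}\). Hence the data matrix has norm \(O(N^{0.55})\).

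\emph{Deleting one sample.}
Let \(\hat w\) be the minimizer and \(H\succeq\lambda I\) the Hessian there. Let \(w_i\) and \(H_i\) be the same objects with term \(i\) deleted. The gradient at zero is \(O(1)\), so \(\hat w\) and \(w_i\) are \(O(1)\). Define
\[
 u_i=\ip{w_i}{X_i},\quad \kappa_i=\ip{X_i}{H_i^{-1}X_i}/N,\quad f_i=\ell_i'(u_i-\kappa_if_i),\quad \xi_i=-f_iH_i^{-1}X_i/N .
\]
The third equation has a unique solution, and \(|f_i|\le|\ell_i'(u_i)|\). If \(x\) depends only on the other samples, then conditionally on them
\begin{equation}\label{eq:direction}
 \|\ip{\xi_i}x\|_{L^k}\le A_k(1+|w_i|)|x|/N .
\end{equation}
The gradient of the full objective at \(w_i+\xi_i\) is \(N^{-1}\sum_{j\ne i}\rho_jX_j\), where \(|\rho_j|\le A\ip{\xi_i}{X_j}^2=O(1/N)\). Strong convexity gives
\begin{equation}\label{eq:loo}
 \hat w=w_i+\xi_i+O(N^{-0.95}),\qquad \ip{\hat w}{X_i}=u_i-\kappa_if_i+o(1).
\end{equation}

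\emph{The trace of the inverse Hessian concentrates.}
For \(j\ne i\) put \(b_j=\ip{\hat w-w_i}{X_j}=O(N^{-0.45})\). Apart from the rank-one term of sample \(i\), the difference \(H-H_i\) equals
\[
 D=N^{-1}\sum_{j\ne i}e_jX_jX_j^\top,\qquad e_j=\ell_j'''(\ip{w_i}{X_j})b_j+O(b_j^2).
\]
Thus \(\|D\|_{\rm op}=O(N^{-1/3})\), and \(\tr H^{-1}-\tr H_i^{-1}=-\tr(H_i^{-2}D)+O(N^{1/3})\). In \(\tr(H_i^{-2}D)\), the quadratic remainders contribute \(O(N^{0.1})\). The linear terms give \(\ip{\hat w-w_i}x\), where
\[
 x=\sum_{j\ne i}\ell_j'''(\ip{w_i}{X_j})\frac{\ip{X_j}{H_i^{-2}X_j}}N\,X_j=O(N^{1.05})
\]
does not involve sample \(i\). By \eqref{eq:direction} and \eqref{eq:loo}, they also contribute \(O(N^{0.1})\). The Efron--Stein inequality now gives \(\operatorname{Var}(\tr H^{-1}/N)=O(N^{-1/3})\).

Put \(\kappa=\E\tr H^{-1}/N\). It is at most \(\delta/\lambda\) and at least \(d^2/(N\E\tr H)\ge c\). The hypothesis on quadratic forms gives \(\kappa_i=\kappa+o(1)\).

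\emph{The fluctuation of the score is Gaussian.}
Put \(\bar w=\E\hat w\) and \(r^2=\E|\hat w-\bar w|^2\). Deleting a sample changes \(|\hat w-\bar w|^2\) by \(O(N^{-0.95})\). By Efron--Stein, this quantity is \(r^2+o(1)\).

Let \(\E_i\) condition on the first \(i\) samples, and put \(\eta_i=(\E_i-\E_{i-1})\xi_i\). By \eqref{eq:loo}, \(\eta_i\) differs from the \(i\)th martingale increment of \(\hat w\) by \(O(N^{-0.95})\). These errors are martingale differences, so \(\hat w-\bar w=\sum_i\eta_i+o(1)\).

By \eqref{eq:direction}, the matrix \(V=\sum_i\E_{i-1}\eta_i\eta_i^\top\) has norm \(O(1/N)\). Also, \(|\sum_i\eta_i|^2-\tr V\) is the final value of a martingale with increments \(O(1/N)\). Hence \(\tr V=r^2+o(1)\). For a fresh pair \((X,\epsilon)\), we obtain
\[
 \ip X{VX}=r^2+o(1),\qquad \sum_i\E\ip{\eta_i}X^4\to0 .
\]
These limits also hold conditionally on the fresh pair, outside a set of vanishing probability. Pass to a subsequence on which \(r\) converges. The martingale central limit theorem \citep[Cor.~3.1]{hh} shows that the conditional law of \(\ip{\hat w-\bar w}X\) is asymptotically \(N(0,r^2)\). Replacing \(\hat w\) by \(w_i\) changes this score by \(o(1)\).

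In expectations involving sample \(i\), we may therefore replace \(u_i\) by \(u=\ip{\bar w}X+rZ\), and \(f_i\) by the solution \(f\) of \(f=\ell'(u-\kappa f,\epsilon)\). The functions used below are locally Lipschitz with polynomial growth, so the moment bounds supply uniform integrability.

\emph{Three identities determine the value.}
Pair the stationarity equation with a bounded deterministic \(\theta\), then with \(\hat w-\bar w\), and take expectations. For a third identity, expand \(\tr(H^{-1}H)=d\) by the Sherman--Morrison formula, using \(\|D\|_{\rm op}=o(1)\) and \(\partial_uf=\ell''/(1+\kappa\ell'')\). Up to \(o(1)\),
\[
 \E f\ip\theta X=-\lambda\ip\theta{\bar w},\qquad
 \E f(rZ-\kappa f)=-\lambda r^2,\qquad
 \delta=\lambda\kappa+\kappa\,\E\partial_uf .
\]
Since \(\E fZ=r\E\partial_uf\), the last two give, again up to \(o(1)\),
\[
 \kappa\|f\|_{L^2}=r\sqrt\delta,\qquad \E fZ=\sqrt\delta\|f\|_{L^2}-\lambda r .
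\]
Thus \((\bar w,r,\kappa f)\) is feasible after a change of size \(o(1)\) in \(L^2\). Its objective is the mean empirical minimum up to \(o(1)\).

The ridge term confines competing triples \((\theta,r',U)\) to bounded \(\theta\) and \(r'\). For such a triple, convexity and \(\E fU\le r'\sqrt\delta\|f\|_{L^2}\) give
\begin{align*}
 \E\ell(\ip\theta X+r'Z-U,\epsilon)-\E\ell(u-\kappa f,\epsilon)
 &\ge\E f\bigl(\ip{\theta-\bar w}X+(r'-r)Z-U+\kappa f\bigr)\\
 &\ge-\lambda\ip{\bar w}{\theta-\bar w}-\lambda r(r'-r)-o(1).
\end{align*}
Adding the ridge terms shows that our triple is optimal up to \(o(1)\). Finally, deleting a sample changes the empirical minimum by \(O(1/N)\), so the minimum concentrates at its mean.
\end{proof}

\section{The Finite-Batch Threshold for Every Spectrum}\label{app:all}
Return to the notation of Appendix~\ref{app:half}, with \(\delta=dK/N\). Write \(\Eh\varphi=(K/N)\sum_i\varphi(X_i)\), so that \(K/K_N(C)=\min_w\Eh(1+\ip wX)_+\). A subscript \(M\) restricts all expectations and sums to the slab \(|y|\le M\). This defines \(\Et_M,\Eh_M,\Phi_M,h_M\) and \(z_M\).

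\subsection{Restriction to a slab}
Suppose \(\Phi(w)\le R\) and put \(s=\ip wX\). By Lemma~\ref{lem:sublevel}, both \(s\) and \(y\) have bounded exponential moments under \(e^{-A_Rs_-}\nu\). Hence, for \(u,M\ge0\) and \(k=1,2\),
\begin{equation}\label{eq:tail}
 \Et\bigl[(u+s)_+^k;\ |y|\ge M\bigr]\le A_R\,e^{A_Ru-M/A_R}.
\end{equation}

\begin{lemma}\label{lem:slab}
The following hold for all large \(M\), uniformly in \(n\) and \(T\).
\begin{enumerate}
\item[(a)] For fixed \(R\ge\Phi(\theta_0)\), \(\Phi_M(w)\le R\) implies \(\Phi(w)\le R+1\). Also \(\Et_M\ip wX_+\ge c|w|\) for all \(w\).
\item[(b)] We have \(1/2\le h\le A\). There are \(M_\varepsilon\) and a function \(0\le f(X,Z)\le A_\varepsilon\mathbf1_{\{|y|\le M_\varepsilon\}}\) with
\[
 \Et fX=0,\qquad \Et fZ\ge\Et f^2\ge(1-\varepsilon/2)h .
\]
\item[(c)] Let \(\delta\le(1-\varepsilon)h\). A feasible triple for \(z_M(\delta)\) or \(z(\delta)\) with value at most two has \(r+|\theta|+\Phi(2\theta)\le A_\varepsilon\). Moreover,
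\[
 \max\{c_\varepsilon,1-A_\varepsilon\sqrt\delta\}\le z(\delta)\le1,\qquad 0\le z(\delta)-z_M(\delta)\le A_\varepsilon e^{-M/A_\varepsilon}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If the implication failed, some \(w'\) between \(\theta_0\) and \(w\) would have \(\Phi(w')=R+1\) and \(\Phi_M(w')\le R\). This contradicts \eqref{eq:tail}. By Lemma~\ref{lem:sublevel}, there is then a constant \(A\) with \(\Phi_M(\theta_0+Au)\ge\Phi(\theta_0)+1\) for every unit \(u\). The left side is at most \(\Phi(\theta_0)+A\,\Et_M\ip uX_+\).

(b) The tangent at zero gives \(\E(Z+s)_+^2\ge\frac12(1+\beta s)_+\) for real \(s\), where \(\beta=4/\sqrt{2\pi}\). Thus \(h\ge1/2\). Testing \(\theta_0\) and using \eqref{eq:tail} gives \(h\le A\). The tangent bound and (a) show that minimizers for \(h\) and \(h_M\) have \(\Phi(\beta\theta)\le A\). So \(h-h_M\le Ae^{-M/A}\), by \eqref{eq:tail}.

Fix a large \(M=M_\varepsilon\). For \(\Lambda\ge1\), let \(\theta\) minimize \(\Et_M\ell(Z+\ip\theta X)\), where \(\ell(s)=\int_0^{s_+}\min(x,\Lambda)\,dx\). By (a), \(\theta\) is bounded independently of \(\Lambda\). Take \(f=\ell'(Z+\ip\theta X)\) on the slab. Stationarity gives \(\Et fX=0\), and so \(\Et fZ=\Et f(Z+\ip\theta X)\ge\Et f^2\). Bounded fourth moments give \(\Et f^2\ge h_M-A_M/\Lambda^2\). Choose \(\Lambda\) large.

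(c) Put \(x=1+\ip\theta X+rZ\) and \(\|f\|^2=\Et f^2\). By (b),
\[
 A_\varepsilon\Et_M(x-U)_+\ge\Et f(x-U)\ge\Et f+r\|f\|(\|f\|-\sqrt\delta)\ge c_\varepsilon(1+r).
\]
This bounds \(r\) above and \(z_M\) below. For \(0<\eta<1\), we have \((x-\eta)_+\le(x-U)_++U^2/(4\eta)\). Jensen's inequality in \(Z\) gives
\[
 (1-\eta)\,\Phi_M\bigl(\theta/(1-\eta)\bigr)\le\Et_M(x-U)_++\delta r^2/(4\eta).
\]
The choice \(\eta=1/2\), with (a), bounds \(\Phi(2\theta)\) and hence \(|\theta|\). Without truncation, the choice \(\eta=\sqrt\delta\) for small \(\delta\) gives \(z(\delta)\ge1-A_\varepsilon\sqrt\delta\). Taking \(r=0\) gives \(z(\delta)\le1\). For the last claim, extend \(U\) by zero and apply \eqref{eq:tail}.
\end{proof}

Suppose for now that \(\delta\) stays in a compact subset of \((0,\infty)\). For a fixed large \(M\), Lemma~\ref{lem:sublevel} at \(\theta_0\) and Lemma~\ref{lem:slab}(a) bound \(\nu(|y|\le M)\) above and below. The number of samples in the slab is thus concentrated at a value of order \(d\). Their conditional law satisfies the hypotheses of Proposition~\ref{prop:ridge}, by Lemmas~\ref{lem:sublevel} and~\ref{lem:quadratic}. Condition on their number and rescale. For fixed \(\lambda>0\) and independent marks \(\epsilon_i\), we obtain
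\begin{multline}\label{eq:ridge}
 \min_w\bigl\{\Eh_M\ell(\ip wX,\epsilon)+\tfrac\lambda2|w|^2\bigr\}\\
 =\inf_{\Et_MU^2\le\delta r^2}\bigl\{\Et_M\ell(\ip\theta X+rZ-U,\epsilon)+\tfrac\lambda2(|\theta|^2+r^2)\bigr\}+o_{\Pr}(1).
\end{multline}

\begin{lemma}[Samples outside the slab]\label{lem:outside}
Let \(\hat w\) attain the left side of \eqref{eq:ridge} for \(\ell(s)=(1+s)_+^k\), with \(k=1\) or \(2\). For fixed \(\lambda,\eta>0\),
\[
 \lim_{M\to\infty}\limsup_n\Pr\bigl(\Eh[\ell(\ip{\hat w}X);\,|y|>M]>\eta\bigr)=0 .
\]
\end{lemma}
\begin{proof}
Add one sample to the batch, keeping the factor \(K/N\). Let \(w^+\) be the new minimizer and \(V\) the new minimum. Testing \(\theta_0\) gives \(\E V\le A_\lambda\), independently of \(M\). For samples in the slab, let \(s_i=\ip{w^+}{X_i}\), and let \(f_i\in\partial\ell(s_i)\) be the multipliers in the stationarity equation. Pair that equation with \(w^+\) and use \(f_i(1+s_i)=k\ell(s_i)\). This gives \((K/N)\sum_if_i\le2V\).

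By strong convexity, deleting sample \(i\) moves the minimizer to a point \(w_i\) within \(Kf_i|X_i|/(\lambda N)\) of \(w^+\). For large \(n\), \(|X_i|^2\le2d\) on the slab, and so
\[
 (1+\ip{w_i}{X_i})_+\le(1+s_i)_++2\delta f_i/\lambda\le\ell(s_i)+(1+2\delta/\lambda)f_i .
\]
Each \(w_i\) has the law of \(\hat w\) and is independent of \(X_i\). Summing gives \(\E\Phi_M(\hat w)\le A_\lambda\).

By Markov's inequality and Lemma~\ref{lem:slab}(a), \(\Phi(\hat w)\le R+1\) with probability at least \(1-A_\lambda/R\). Given their indices, the samples outside the slab are independent of \(\hat w\). On that event their expected loss is at most \(A_Re^{-M/A_R}\), by \eqref{eq:tail}. Let \(M\to\infty\) and then \(R\to\infty\).
\end{proof}

\subsection{Below the threshold no slope suffices}
Put \(a_i=1+|y_T(W_i)|\), and write \(\mathbf Xx=\sum_ix_iX_i\).

\begin{lemma}[Weighted restricted isometry]\label{lem:rip}
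Suppose \(\delta\ge1/2\). There is a universal \(\eta>0\) such that, with high probability, every \(x\ge0\) with \(\sum_ia_ix_i\le\eta\sqrt d\,\|x\|_2\) satisfies \(|\mathbf Xx|\ge\frac12\sqrt d\,\|x\|_2\).
\end{lemma}
\begin{proof}
Lemma~\ref{lem:sublevel} at \(\theta_0\) gives \(N\,\E\exp(|\ip u{X_i}|/A-Aa_i)\le d\) for \(|u|\le1\). Consider pairs \((S,k)\), where \(k\in\mathbb Z_{\ge0}^N\) and the index set \(S\) is disjoint from \(\operatorname{supp}k\). Let \(u_k\) be the direction of \(\mathbf Xk\), or zero if that vector vanishes. For \(0<\pi\le1\), conditioning on the samples in \(\operatorname{supp}k\) shows that
\[
 \E\sum_{(S,k)}\ \prod_{i\in S}\pi e^{|\ip{u_k}{X_i}|/A-Aa_i}\prod_{i\in\operatorname{supp}k}\pi k_i^{-2}e^{-Aa_i}\le\Bigl(1+\frac{3\pi d}N\Bigr)^N\le e^{3\pi d}.
\]
Use \(\pi_b=\eta\min(1,4^b/d)\) for \(b=0,1,\ldots\), and apply Markov's inequality. With probability at least \(1-2/d\), for all \(b\) and all pairs,
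\begin{equation}\label{eq:union}
 \sum_{i\in S}|\ip{u_k}{X_i}|\lesssim\sum_{i\in S\cup\operatorname{supp}k}\Bigl(a_i+\log\frac1{\pi_b}\Bigr)+\sum_{i\in\operatorname{supp}k}\log k_i+\pi_bd+b+\log d .
\end{equation}

Let \(\mathcal X=\{x\ge0:\|x\|_2\le1,\ \sum_ia_ix_i\le\eta\sqrt d\}\) and \(\Gamma=\sup_{\mathcal X}|\mathbf Xx|\). For \(x\in\mathcal X\), put \(x^b=2^{-b}\lfloor2^bx\rfloor\) and \(x^{-1}=0\). Each \(x^b-x^{b-1}\) is \(2^{-b}\) times an indicator vector. For any index set \(I\),
\[
 \ip{\mathbf Xx_I}{\mathbf Xx_{I^c}}=\sum_{b\ge0}\Bigl[\ip{\mathbf X(x^b-x^{b-1})_I}{\mathbf Xx^b_{I^c}}+\ip{\mathbf Xx_I^{b-1}}{\mathbf X(x^b-x^{b-1})_{I^c}}\Bigr].
\]
The truncated vectors lie in \(\mathcal X\). Each inner product at level \(b\) is therefore at most \(2^{-b}\Gamma\) times a sum as in \eqref{eq:union}. That sum involves only indices with \(2^bx_i\ge1\), and has \(k_i\le2^bx_i\). Summing over \(b\) gives
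\[
 |\ip{\mathbf Xx_I}{\mathbf Xx_{I^c}}|\lesssim\Gamma\Bigl[\sum_ix_i\Bigl(a_i+\log\frac1\eta+\log_+(x_i^2d)\Bigr)+\eta\sqrt d+\log d\Bigr]\lesssim\Gamma\sqrt{\eta d}
\]
for large \(d\). The last step uses \(\sum_ix_i\log_+(x_i^2d)\le4d^{1/4}\|x\|_1^{1/2}\|x\|_2\).

Averaging over a uniformly random \(I\) gives the same bound for the off-diagonal part of \(|\mathbf Xx|^2\). By Lemma~\ref{lem:quadratic}, the diagonal part is \(d\|x\|_2^2+O(\eta d)\). For small \(\eta\), we first obtain \(\Gamma\le2\sqrt d\), and then \(|\mathbf Xx|^2\ge d/4\) when \(\|x\|_2=1\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(i)]
We show that the distance from the origin to \(\operatorname{conv}\{X_i\}\) is bounded away from zero in probability. This excludes \eqref{eq:selector} for every negligible perturbation. Adding samples enlarges the hull, so we may assume \(\delta\le3h\).

Let \(\theta_*\) attain \(h\). It is bounded, by the proof of Lemma~\ref{lem:slab}(b). Take \(\theta=r\theta_*\) and \(U=(1+\ip\theta X+rZ)_+\). By \eqref{eq:tail}, \(\Et U^2/r^2\le h+A/r\le\delta\) for a large fixed \(r\). This triple has zero loss. Apply \eqref{eq:ridge} to \(\ell(s)=(1+s)_+^2\). With high probability,
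\[
 |\hat w|\le A_\varepsilon,\qquad \Eh_M(1+\ip{\hat w}X)_+^2\le A_\varepsilon\lambda .
\]

For \(0<\gamma\le1/2\), put \(w=\hat w+\gamma\theta_0\). Then
\[
 \ip w{X_i}\le-\gamma a_i+e_i+e_i',\qquad e_i=(1+\ip{\hat w}{X_i})_+,\quad e_i'=(2\gamma y_T(W_i)-\tfrac12)_+ .
\]
By \eqref{eq:tail}, \(\E\|e'\|_2^2\le A\gamma^2e^{-1/(A\gamma)}d\). Take \(\eta\) from Lemma~\ref{lem:rip}. Choose \(\gamma\) small, then \(\lambda\) small, and then \(M\) large as in Lemma~\ref{lem:outside}. With probability as close to one as desired, \(\|e+e'\|_2\le\gamma\eta\sqrt d/2\).

Let \(x\) be a probability vector, so that \(\sum_ia_ix_i\ge1\). If Lemma~\ref{lem:rip} applies to \(x\), then \(|\mathbf Xx|\ge1/(2\eta)\). Otherwise
\[
 \ip w{\mathbf Xx}\le-\gamma\sum_ia_ix_i+\tfrac12\gamma\eta\sqrt d\,\|x\|_2\le-\gamma/2 .
\]
Since \(|w|\le A_\varepsilon\), both cases bound \(|\mathbf Xx|\) below.
\end{proof}

\subsection{Above the threshold the slope is determined}
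\begin{proof}[Proof of Theorem~\ref{thm:all}(ii)]
The claims about \(z\) are in Lemma~\ref{lem:slab}(c). By passing to subsequences, we may assume that \(\delta\) is bounded away from zero or tends to zero. We begin with the first case.

\emph{Coercivity.} We claim that for a fixed large \(M\), with high probability,
\begin{equation}\label{eq:coercive}
 \Eh_M\ip wX_+\ge c_\varepsilon|w|\qquad\text{for all }w .
\end{equation}
Give each sample a symmetric mark \(\epsilon_i\in\{-1,0,1\}\), nonzero with a small probability \(\beta\). Use the loss \(\ell(s,\epsilon)=\Lambda s_+\mathbf1_{\{\epsilon=0\}}-\epsilon s\). For a feasible triple in \eqref{eq:ridge}, put \(x=\ip\theta X+rZ-U\). The function \(f\) of Lemma~\ref{lem:slab}(b) gives
\[
 A_\varepsilon\Et_M[x_+;\epsilon=0]\ge r\|f\|\bigl((1-\beta)\|f\|-\sqrt\delta\bigr)\ge c_\varepsilon r .
\]
Also \(\Et_M\epsilon x=-\Et_M\epsilon U\le A_Mr\). For large \(\Lambda\), the infimum in \eqref{eq:ridge} is therefore nonnegative for every \(\lambda\).

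Let \(G_0(w)\) and \(G_1(w)\) be the parts of \(\Eh_M\ip wX_+\) with zero and nonzero marks. Letting \(\lambda\downarrow0\) shows that
\[
 \sup_{|w|\le1}\bigl\{\Eh_M\epsilon\ip wX-\Lambda G_0(w)\bigr\}\longrightarrow0
\]
in probability. It also converges in mean, since it lies between zero and \(|\Eh_M\epsilon X|\), which is bounded in \(L^2\).

Condition on the zero-marked indices and their samples. Symmetrization and contraction \citep[Lemma~6.3 and Thm.~4.12]{lt} hold, with the same proofs, when a fixed function of \(w\) is added inside the supremum. They give
\[
 \E\sup_{|w|\le1}\bigl\{\hat\beta\,\Et_M\ip wX_+-G_1(w)-2\Lambda G_0(w)\bigr\}\longrightarrow0,
\]
where \(\hat\beta\) is the fraction of nonzero marks. Lemma~\ref{lem:slab}(a) now proves \eqref{eq:coercive}. It persists for all larger \(M\).

\emph{The value.} Apply \eqref{eq:ridge} to \(\ell(s)=(1+s)_+\). By Lemma~\ref{lem:slab}(c), the infimum lies between \(z_M(\delta)\) and \(z_M(\delta)+A_\varepsilon\lambda\). By \eqref{eq:coercive}, removing the ridge term lowers the empirical minimum by at most \(A_\varepsilon\lambda\). Restoring the samples outside the slab can only raise it, and Lemma~\ref{lem:outside} bounds the increase. Take \(\lambda\) small and then \(M\) large. This proves \(K/K_N(C)-z(\delta)\to0\).

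If \(\delta\to0\), symmetrization and contraction show that \(\Eh_M(1+\ip wX)_+\) and \(\Eh_M\ip wX_+\) are within \(O_{\Pr}(\sqrt\delta)\) of their means, uniformly for bounded \(w\). This gives \eqref{eq:coercive} and, on letting \(M\to\infty\), \(K/K_N(C)\ge1-o_{\Pr}(1)\). For the reverse inequality, evaluate the empirical hinge at a minimizer of \(\Phi\). Its mean is one and its variance is \(O(K/N)\), by \eqref{eq:tail}.

\emph{Perturbing the target.} Put \(x=n\widehat C-T\), so that \(|x|\to0\) in probability. Replacing each \(X_i\) by \(X_i-x\) preserves \eqref{eq:coercive}, with a smaller constant. Both minima may therefore be restricted to bounded \(w\). For such \(w\),
\[
 (1+\ip w{X_i-x})_+=t\,(1+\ip{w/t}{X_i})_+,\qquad t=1-\ip wx=1+o_{\Pr}(1).
\]
So the ratio of the two minima tends to one.
\end{proof}

\section{The Closed Form of the Effective Slope}\label{app:closed}
\begin{proof}[Proof of Theorem~\ref{thm:all}(iii)]
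Pass to a subsequence on which \(Kq(T)\to q_*\in(0,\infty)\).

Suppose \(\Phi(w)\) stays bounded, and put \(s=\ip wX\). The center of \(\{s+1/2\ge0\}\) has \(y_\Sigma=t(s+1/2)\). Lemma~\ref{lem:center}(b) shows that \(t\) is bounded, \(p(\Sigma)\asymp p(T)\) and \(F(\Sigma)\to\infty\). By Lemma~\ref{lem:profile}, \(\nu(y_\Sigma\ge1)\ge c\), so \(\Phi(w)\ge c/t\) and \(t\) is bounded below. Along a further subsequence, the \(\nu\)-law of \(s\) converges vaguely to
\begin{equation}\label{eq:limitlaw}
 q'\,te^{-ts}\,ds,\qquad 0<t<\infty,\quad q'=\lim\nu(s\ge0)\ge q_* .
\end{equation}
Lemma~\ref{lem:sublevel} dominates both tails, so the integrals below converge as well.

Conversely, each \(t>0\) occurs with \(q'=q_*\). Choose a halfspace of probability \((1+o(1))q(T)\) with \(T\) on its boundary. Its center has \(F(\Sigma)\to\infty\), so \(y_\Sigma\) is nonzero and the halfspace is \(\{y_\Sigma\ge0\}\). Take \(s=y_\Sigma/t\), for which \(\Phi\) is bounded by Lemma~\ref{lem:center}(c).

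Near-minimizers for \(\Phi\), \(h\) and \(z(\delta)\) all have bounded \(\Phi\) after a fixed rescaling, by Lemma~\ref{lem:slab} and its proof. Hence
\[
 1=\min\Phi=q_*\min_{t>0}\frac{e^t}t=eq_*,\qquad h\longrightarrow q_*\min_{t>0}\frac{2e^{t^2/2}}{t^2}=eq_*=1 .
\]

It remains to compute \(z(\delta)\). The case \(\delta\to0\) is covered by Lemma~\ref{lem:slab}(c), so let \(\delta\) converge in \((0,1)\). For given \(\theta\) and \(r\), a Lagrange multiplier shows that the best \(U\) is \((1+s+rZ)_+\) capped at a constant. Write the cap as \(k/t\), with \(k\in[0,\infty]\), and pass to limits of \(r\) and \(k\). Under \eqref{eq:limitlaw}, the variable \(t(1+s+rZ)\) has density \(ae^{-x}\), where
\[
 b=t^2r^2/2,\qquad a=q'e^{t+b}\ge e^{t+b-1}\ge t+b .
\]
With \(\phi(k)=\int_0^kxe^{-x}dx\), the limiting problem is
\[
 \text{minimize }\ ae^{-k}/t\qquad\text{subject to }\ a\,\phi(k)\le\delta b .
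\]
Put \(k_*=\log\frac1{1-\delta}\). The function \(k_*e^{-k}+\phi(k)\) is least at \(k=k_*\), where it equals \(\delta\). Every feasible point therefore satisfies
\[
 k_*ae^{-k}\ge a\delta-a\phi(k)\ge\delta(a-b)\ge\delta t .
\]
Equality holds for \(q'=q_*\), \(k=k_*\), \(b=\phi(k_*)/\delta\in(0,1)\) and \(t=1-b\). Lowering \(k\) slightly makes the constraint strict, so this point can be approximated at finite \(n\). Thus \(z(\delta)\to\delta/k_*\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have \(\Be/K=(1-e^{-\delta B/K})/\delta\). The function \(k(x)=\log\frac1{1-x}\) is convex and vanishes at zero.

If \(\Be\ge(1+\varepsilon)K\), then \(\delta<1/(1+\varepsilon)\) and \(B/K\ge k((1+\varepsilon)\delta)/\delta\ge(1+\varepsilon)k(\delta)/\delta\). Theorem~\ref{thm:all} gives \(K_N(\widehat C)\le B\) with high probability.

Suppose \(\Be\le(1-\varepsilon)K\). If \(\delta\ge1+\varepsilon/2\), use Theorem~\ref{thm:all}(i). Otherwise enlarge the batch to \(N'=\lceil N/(1-\varepsilon/2)\rceil\) and put \(B'=BN'/N\). Giving zero weight to the new samples shows that \(K_N\le B\) implies \(K_{N'}\le B'\). The new parameters have \(\delta'\le1-\varepsilon^2/4\), and their effective slope is \(\Be N'/N\le(1-\varepsilon/3)K\) for large \(n\). By convexity, \(B'/K\le(1-\varepsilon/3)k(\delta')/\delta'\). Theorem~\ref{thm:all} gives \(K_{N'}(\widehat C)>B'\) with high probability.
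\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:same}]
We have \(\E\|\widehat G-G\|_F^2\le\E\|e_1\|_2^2/N\), and \(\|\widehat S-S\|_F\le\sqrt2\|\widehat G-G\|_F\) \citep{ay}. So \(D=S^{-1/2}(\widehat S-S)S^{-1/2}\) satisfies \((1+F)\|D\|_F\to0\) in probability. Put \(\eta=\tr(CD)\), for which \(|\eta|\le(\sqrt n+F)\|D\|_F/n\). Then
\[
 E_T(n\widehat C)=\frac{D-\eta I}{1+\eta},\qquad y_T(n\widehat C)=\frac{\tr((T-I)D)}{2(1+\eta)} .
\]
Both tend to zero, the first in Frobenius norm.
\end{proof}

\begin{lemma}[Moving the target]\label{lem:shift}
If \(F\to\infty\), \(\|E_T(T')\|_F\to0\) and \(y_T(T')\to u\in\mathbb R\), then \(K(T'/n)/K(T/n)\to e^u\).
\end{lemma}
\begin{proof}
Take a halfspace \(\{y_\Sigma\ge0\}\) of probability \((1+o(1))q(T)\) with \(y_\Sigma(T)=0\), as above. Lemma~\ref{lem:center}(b) and \eqref{eq:base} give \(y_\Sigma(T')\to u\). By Lemma~\ref{lem:profile}, \(q(T')\le(e^{-u}+o(1))q(T)\). The hypotheses remain true when \(T\) and \(T'\) are exchanged and \(u\) changes sign, which gives the reverse inequality. Finally, \(Kq\to1/e\) at both targets.
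\end{proof}

\section{The Gain Gap as a Distance to the Attainable Moments}\label{app:gap}
For \(\mu>0\) and a positive definite \(T'=nC'\in\mathcal T\), put
\[
 \rho(T')=\tr(C^2C'^{-1})-1=\frac1n\tr\bigl((T'-T)^2T'^{-1}\bigr),\qquad
 \mathcal D(\mu,T')=\frac{(\mu-1)^2+\rho(T')}{2\mu}.
\]

\begin{lemma}\label{lem:dual}
We have \(\Delta_N\ge\min\{\mathcal D(\mu,T'):\mu K_N(C')\le B\}\). Conversely, \(\Delta_N\le\mathcal D(\mu,T')\) whenever
\[
 (1+\beta_0)\mu K_N(C')<B,\qquad\text{where }\ \beta_0^2=\frac{2\mathcal D(\mu,T')}{\mu\,\lambda_{\min}(C')} .
\]
\end{lemma}
\begin{proof}
Suppose nonnegative weights satisfy \(N^{-1}\sum_if_iv_iv_i^\top=\mu C'\). With \(Q_*=G(\mu C')^{-1}\), completing the square gives
\[
 g_f(Q):=\ip GQ-\frac1{2N}\sum_if_i(\|Qv_i\|_2^2-1)=1+\mathcal D(\mu,T')-\frac\mu2\|(Q-Q_*)C'^{1/2}\|_F^2 .
\]
If the weighted moment is singular, then \(\sup g_f=\infty\). Since \((r-1)_+\le(r^2-1)_+/2\), we have \(g\ge\min_{0\le f\le B}g_f\). The minimax theorem gives the first claim.

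For the second, choose \(\beta>\beta_0\) and weights \(f_i\le B/(1+\beta)\) with moment \(\mu C'\). On the ball \(\|Q-P\|_F\le2\beta\), every displacement has length \(r\le1+2\beta\), so \((r-1)_+\ge(r^2-1)_+/(2+2\beta)\). Thus \(g\le g_f\) on the ball. The set \(\{g_f\ge1\}\) contains \(P\) and has diameter at most \(2\beta_0\). The convex set \(\{g\ge1\}\) also contains \(P\), and cannot meet the boundary of the ball. It therefore lies inside, and \(\sup g\le\sup g_f\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Since \(t_{\min}\chi\le F^2\), we have \(F\to\infty\). If \(K/\Be\) stays below a constant less than one, Theorem~\ref{thm:main} gives \(\Delta_N=0\) with high probability. By passing to subsequences, assume that \(\liminf K/\Be\ge1\) and that \(L\) is bounded or tends to infinity.

\emph{A path toward the flat spectrum.} Put \(T_u=T+(2u/\chi)(I-T)\). For \(|u|=O(1+L)\),
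\[
 y_T(T_u)=-u,\qquad \|E_T(T_u)\|_F^2\le\frac{4u^2}{t_{\min}\chi}\to0,\qquad \rho(T_u)=(1+o(1))\frac{4u^2}{n\chi}.
\]
Also \(F(T_u)\sim F\). Lemma~\ref{lem:compare} and \eqref{eq:import} give \(K(T_u/n)\asymp Ke^{-u}\). The convex function \(K\) is continuous on positive definite targets, so \(K(T_{u_0}/n)=\Be\) for some \(u_0=L+O(1)\). If \(L\) is bounded, Lemma~\ref{lem:shift} gives \(u_0=L+o(1)\). In both cases \(u_0=L+o(1+L)\). For fixed \(\eta>0\), equation \eqref{eq:base} and Lemma~\ref{lem:shift} give
\begin{equation}\label{eq:neighbors}
 K(T_{u_0\pm\eta}/n)=(e^{\mp\eta}+o(1))\Be .
\end{equation}
The effective slope is increasing and concave in \(B\), and vanishes at zero. Changing \(B\) by a factor close to one thus changes \(\Be\) by a factor at least as close to one.

\emph{Upper bound.} By \eqref{eq:neighbors} and Theorem~\ref{thm:main}, \(K_N(T_{u_0+\eta}/n)\le e^{-\eta/2}B\) with high probability. Apply Lemma~\ref{lem:dual} with \(\mu=1\). Here \(\beta_0^2=O((1+L)^2/(t_{\min}\chi))\to0\), so
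\[
 \Delta_N\le\mathcal D(1,T_{u_0+\eta})=(1+o(1))\frac{2(u_0+\eta)^2}{n\chi}.
\]

\emph{Lower bound.} On the same event, let \((\mu,T')\) attain the minimum in Lemma~\ref{lem:dual}. Its value is \(O((1+L)^2/(n\chi))\), so \(\mu\to1\). For \(E=E_T(T')\),
\[
 \tr\bigl(E^2(I+E)^{-1}\bigr)=\|T'^{-1/2}(T'-T)T^{-1/2}\|_F^2\le n\rho(T')/t_{\min}\to0 .
\]
Hence \(\|E\|_F\to0\).

Suppose \(-y_T(T')<u_0-\eta\). Then the segment from \(T'\) to \(T_{u_0+\eta}\) contains a point \(T''\) with \(-y_T(T'')=u_0-\eta\). By convexity, \(K_N(T''/n)\le(1+o(1))B\). By \eqref{eq:base}, \(T''/n\) is a negligible perturbation of \(T_{u_0-\eta}/n\). Equation \eqref{eq:neighbors} and Theorem~\ref{thm:main} show that this event has vanishing probability.

With high probability, Cauchy--Schwarz therefore gives
\[
 4(u_0-\eta)_+^2\le\bigl[\tr\bigl((T^{-1}-I)(T'-T)\bigr)\bigr]^2\le\chi\tr\bigl((T'-T)^2T^{-1}\bigr)=(1+o(1))\,n\chi\,\rho(T').
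\]
Since \(\Delta_N\ge\rho(T')/(2\mu)\), letting \(\eta\downarrow0\) completes the proof. For the population, Lemma~\ref{lem:dual} holds with expectations in place of sums, and Lemma~\ref{lem:shift} replaces Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:far}]
Call the stated minimum \(V(b)\). Fix \(u\) with \(I(u)<b\), and let \(C'\) be scalar on each block, with block traces \(u_j\). By \eqref{eq:import}, \(K(C')=e^{nI(u)+o(n)}\). Since \(\Be\asymp\min(B,N/d)\), Theorem~\ref{thm:all}(ii) gives \(K_N(C')\le2K(C')\) with high probability. Apply Lemma~\ref{lem:dual} with \(\mu^2=\tr(C^2C'^{-1})\), for which \(\beta_0=O(\sqrt n)\). It gives \(1+\Delta_N\le\mu\to(\sum_js_j^2/u_j)^{1/2}\). The infimum over such \(u\) is \(V(b)\).

For the lower bound, fix \(\eta>0\). The proof of \citet[Thm.~E.1]{zeng} supplies updates \(Q\) of bounded operator norm and a constant \(\gamma>0\) with \(\ip GQ\ge V(b)-\eta\) and \(\Pr(\|Qv\|_2>1)\le e^{-n(b+\gamma)}\) for large \(n\). The batch penalty has mean \(O(Be^{-n(b+\gamma)})\), and it is nonzero with probability at most \(Ne^{-n(b+\gamma)}\). Because \(\min(B,N)=e^{nb+o(n)}\), it tends to zero in probability.
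\end{proof}
\end{document}
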